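# A SHORT PROOF OF LOCAL CONVERGENCE FOR SOME HIGH ORDER METHODS BASED ON THE DECOMPOSITION TECHNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George gave a radius of convergence and error bounds for a three-step method near a simple zero of a real function. They assumed that the first derivative is bounded and Lipschitz, and that an auxiliary coefficient of the method is bounded. We give a short proof of their theorem. The method is the third iterate of one map, and a single estimate for that map yields all three error bounds. One misprinted constant in the statement has to be corrected, and an example shows that the correction is necessary. Under the same hypotheses the estimate also gives order at least eight, as well as convergence on a larger ball whenever that ball lies in the domain.

*2010 Mathematics Subject Classification:* 65H05; 65D99

*Keywords:* three-step method; local convergence; radius of convergence; nonlinear equation.

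## 1 Introduction

Let $D\subseteq\mathbb R$ be an interval and let $F:D\to\mathbb R$ be differentiable. We consider the iterative computation of a simple solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem for this problem uses information about $F$ around $x^*$ to specify a ball of admissible starting points and to bound the errors.

Given a differentiable function $G$ without zeros on $D$, put $H=G'/G$ and

$$N(x)=x-\frac{F(x)}{F'(x)+F(x)H(x)}. \tag{1.2}$$

This is Newton's map for the product $FG$ (see [3] for Newton's method with modified functions). It generates the one-step method $x_{n+1}=N(x_n)$, the two-step method $x_{n+1}=N(N(x_n))$, and the three-step method

$$y_n=N(x_n),\qquad z_n=N(y_n),\qquad x_{n+1}=N(z_n). \tag{1.3}$$

These methods come from the decomposition technique [5, 8]. A common choice is $G(x)=e^{-\alpha x}$, for which $H=-\alpha$. As recalled in [1], the order eight of (1.3) was first obtained from Taylor expansions involving six derivatives of $F$. Such expansions are unavailable for a function like

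$$f(x)=x-50x|x|, \tag{1.4}$$

which has a Lipschitz derivative but no second derivative at its zero $x^*=0$.

Argyros and George [1, Theorem 2.1] analysed (1.3) with no derivative of $F$ beyond the first; a related family is treated in [2]. Their proof, the only one we know, follows the three substeps in turn. It bounds four inverses, derives a separate error estimate for each substep, and uses a fifth inversion for uniqueness.

We show that only the first substep needs to be estimated. That estimate says that $N$ never increases the distance to $x^*$ on the ball in question, and this settles the other two substeps. The divided difference used in the estimate also gives uniqueness. The proof uses only the fundamental theorem of calculus. The statement proved is that of [1], with a misprint corrected and a trivial exception made explicit (see Remark 2.2).

The individual ideas have precedents. Writing $N$ as a Newton step plus a correction is taken from [1]. Arguing through a ball that is invariant under the iteration map is standard for Newton's method [4, Lemma 8], and is developed for general iterations in [6]. The multiplication of orders under composition is classical [9]. Our contribution is to see that these ideas make the rest of the argument in [1] unnecessary, and that they strengthen its conclusion.

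Section 2 gives the proof and its extension to any number of substeps. Section 3 gives examples.

## 2 Local convergence analysis

We first recall the functions that occur in the statement. Fix $L_0>0$, $L>0$, $M\ge1$ and a continuous nondecreasing function $\varphi:[0,1/L_0]\to(0,+\infty)$. Put

$$p_1(t)=(L_0+M\varphi(t))t,\qquad g_1(t)=\frac{t}{2(1-L_0t)}\left[L+\frac{2M^2\varphi(t)}{1-p_1(t)}\right], \tag{2.1}$$

and, for $i=1,2$,

$$p_{i+1}(t)=p_1(t)g_i(t),\qquad g_{i+1}(t)=\left(1+\frac{M}{1-p_{i+1}(t)}\right)g_i(t). \tag{2.2}$$

Each $g_i$ is considered on the interval where $p_i$ is defined and less than $1$. For $i=1,2,3$ in turn, $p_i$ increases continuously from $0$ to values above $1$, so $g_i$ increases strictly and continuously from $0$ to $+\infty$ on that interval. Let $r_i$ be the solution of $g_i(t)=1$, and let

$$r=\min\{r_1,r_2,r_3\}. \tag{2.3}$$

By these definitions,

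$$g_1(t)\le g_2(t)\le g_3(t)<1\qquad(0\le t<r). \tag{2.4}$$

We write $U(v,\rho)$ and $\bar U(v,\rho)$ for the open and closed balls with center $v$ and radius $\rho$, and we set $e_n=|x_n-x^*|$.

**THEOREM 2.1.** *Let $F:D\to\mathbb R$ be differentiable and let $H:D\to\mathbb R$ be any function, for instance $G'/G$. Assume that $x^*\in D$ and that, for all $x,y\in D$,*

$$F(x^*)=0,\qquad F'(x^*)\ne0, \tag{2.5}$$

$$|F'(x^*)^{-1}(F'(x)-F'(x^*))|\le L_0|x-x^*|, \tag{2.6}$$

$$|F'(x^*)^{-1}(F'(x)-F'(y))|\le L|x-y|, \tag{2.7}$$

$$|F'(x^*)^{-1}F'(x)|\le M, \tag{2.8}$$

$$|H(x)|\le\varphi(|x-x^*|)\quad\text{if } |x-x^*|<1/L_0. \tag{2.9}$$

*Assume also that $\bar U(x^*,r)\subseteq D$. Then for every $x_0\in U(x^*,r)$ method (1.3) is well defined, all its points lie in $U(x^*,r)$, and $x_n\to x^*$. For every $n\ge0$,*

$$|y_n-x^*|\le g_1(e_n)e_n,\qquad |z_n-x^*|\le g_2(e_n)e_n,\qquad |x_{n+1}-x^*|\le g_3(e_n)e_n, \tag{2.10}$$

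*and each right-hand side is less than $e_n$ unless $x_n=x^*$. Finally, $x^*$ is the only zero of $F$ in $D\cap U(x^*,2/L_0)$, and hence in every ball $\bar U(x^*,T)\subseteq D$ with $T<2/L_0$.*

**Proof.** Replacing $F$ by $F(x^*+\cdot)/F'(x^*)$ and $H$ by $H(x^*+\cdot)$ only translates the iteration. So we may assume that $x^*=0$ and $F'(0)=1$. For $x\in D$ with $t=|x|>0$, put

$$a=F'(x),\qquad u=\frac{F(x)}{x}=\int_0^1F'(\theta x)\,d\theta .$$

From (2.6)–(2.8), integrating in $\theta$ where $u$ occurs, we get

$$a\ge1-L_0t,\qquad u\ge1-\tfrac12L_0t,\qquad |a-u|\le\tfrac12Lt,\qquad |u|\le M. \tag{2.11}$$

The second inequality gives $F(x)\neq0$ for $0<t<2/L_0$, which is the uniqueness assertion.

Now let $t<r_1$, so that $L_0t<p_1(t)<1$, and put $h=F(x)H(x)$. Then $|h|\le Mt\varphi(t)$, so $a>0$ and $a+h\ge1-p_1(t)>0$. Hence $N(x)$ is defined, and

$$\frac{N(x)}{x}=1-\frac{u}{a+h}=\frac{a-u}{a}+\frac{uh}{a(a+h)}.$$

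By (2.11), the right-hand side has modulus at most

$$\frac{Lt}{2(1-L_0t)}+\frac{M^2t\varphi(t)}{(1-L_0t)(1-p_1(t))}=g_1(t).$$

Since also $N(0)=0$, we have proved that

$$|N(x)|\le g_1(|x|)\,|x|\le|x|\qquad(x\in D,\ |x|<r_1). \tag{2.12}$$

Thus $N$ maps $U(0,r)$ into itself without increasing $|x|$. All points of (1.3) are therefore defined and lie in $U(0,r)$, and

$$|x_{n+1}|\le|z_n|\le|y_n|\le g_1(e_n)e_n\le g_1(e_0)e_n .$$

Together with (2.4), this chain gives (2.10) and the strict inequalities. It also gives $e_n\le g_1(e_0)^ne_0\to0$. $\square$

**REMARK 2.2.**

1. The definition of $g_1$ printed in [1] has $1$ in place of the term $L$ in (2.1). This is a misprint: formula (2.23) of [1] identifies $g_1$ with the expression containing $L$. If (2.7) holds with a constant at most $1$, we may take $L=1$, and the two versions coincide. In general the printed version is false, and even convergence can fail (Example 3.3).

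2. The strict inequalities are stated in [1] for all $n$. They require $x_n\ne x^*$, and an iterate can equal $x^*$, as happens for $F(x)=x$ and $G=1$. The iteration is then stationary.

3. The functions $p_2,p_3,g_2,g_3$ serve only to reproduce the statement of [1]; the proof uses them only through (2.4). Since $g_{i+1}\ge(1+M)g_i$, we always have $r=r_3<r_2<r_1$.

The proof does not depend on the number of substeps, and (2.12) holds up to the larger radius $r_1$. This gives the following result, in which $N^k$ is the $k$-th iterate of $N$.

**THEOREM 2.3.** *Let $F$, $H$ and $x^*$ satisfy (2.5)–(2.9). Let $0<\rho\le r_1$ with $U(x^*,\rho)\subseteq D$, and let $k\ge1$. For every $x_0\in U(x^*,\rho)$, the sequence $x_{n+1}=N^k(x_n)$ is well defined, lies in $U(x^*,\rho)$ and converges to $x^*$. Moreover,*

$$|N^j(x_n)-x^*|\le g_1(e_n)e_n\quad(1\le j\le k),\qquad \frac{e_{n+1}}{r_1}\le\left(\frac{e_n}{r_1}\right)^{2^k}. \tag{2.13}$$

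*In particular, the order of convergence is at least $2^k$.*

**Proof.** Normalize as before. The derivation of (2.12) used only (2.5)–(2.9). So $N$ maps $U(0,\rho)$ into itself without increasing $|x|$, and the first estimate follows. By (2.1), $g_1(t)/t$ is nondecreasing, so $g_1(t)\le t/r_1$ on $[0,r_1]$. Thus (2.12) gives $|N(x)|/r_1\le(|x|/r_1)^2$. Applying this $k$ times gives the second estimate, and convergence follows because $e_0<r_1$. $\square$

The cases $k=2$ and $k=1$, together with the uniqueness already proved, contain Theorems 2.3 and 2.4 of [1], read as in Remark 2.2. For $k=3$ we obtain order at least eight, whereas the bound $g_3(e_n)e_n$ is only quadratic in $e_n$.

## 3 Numerical Examples

In all examples $x^*=0$. The first two use the data of [1], with $G(x)=e^{-x/2}$ and $\varphi=\frac12$. We have recomputed the radii from (2.1)–(2.3), and several differ from the values listed there.

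**EXAMPLE 3.1.** Let $F(x)=\sin x$ on $\mathbb R$, with $L_0=L=M=1$. Since $g_3(0.16)\approx0.96$ and $g_3(0.17)\approx1.06$, we have $0.16<r<0.17$. The equation $g_1(t)=1$ reduces to $9t^2-14t+4=0$. Theorem 2.3 therefore applies with

$$r_1=\frac{7-\sqrt{13}}{9}\approx0.377 .$$

**EXAMPLE 3.2.** Let $F(x)=e^x-1$ on $[-1,1]$, with $L_0=e-1$ and $L=M=e$. Here $g_3(0.013)\approx0.97$ and $g_3(0.014)\approx1.05$, while $g_1(0.11)\approx0.94$ and $g_1(0.12)\approx1.09$. Hence

$$0.013<r<0.014,\qquad 0.11<r_1<0.12 .$$

**EXAMPLE 3.3.** We return to the function (1.4), on $D=[-\frac1{100},\frac1{100}]$ and with $G=1$. It is the usual extremal example for the radius $2/(3L)$ of Newton's method [7, 10]; see also [4]. Since $f'(x)=1-100|x|$, conditions (2.5)–(2.9) hold with $L_0=L=100$, $M=1$ and $\varphi=1$. For $|x|<\frac1{100}$,

$$N(x)=-\frac{50x|x|}{1-100|x|},\qquad\text{so}\qquad N\left(\pm\tfrac1{150}\right)=\mp\tfrac1{150}.$$

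Starting from $x_0=\frac1{150}$, method (1.3) gives $x_n=(-1)^n/150$, which does not converge.

Suppose now that $g_1$ is defined with $1$ in place of $L$, as printed in [1]. At $t=\frac1{150}$ we find successively

$$p_1=\tfrac{101}{150},\qquad p_2<g_1=\tfrac{349}{4900}<0.08,\qquad p_3<g_2<0.17,\qquad g_3<0.38 .$$

The resulting radius satisfies $\frac1{150}<r<\frac1{100}$, so $x_0\in U(0,r)$ and $\bar U(0,r)\subseteq D$. All hypotheses of the printed statement hold, yet its conclusion fails. The correction in Remark 2.2 is therefore necessary.
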